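# Small Information Gain Does Not Make Gaussian Process Bandits Parallelizable

Claude

*Autonomous unpublished manuscript*

## Abstract

If a batch of experiments reveals almost nothing, can it matter that they are run simultaneously? The analysis of GP-BUCB suggests that it cannot. When every batch carries at most $C$ nats about the payoff function, the sequential regret *bound* grows by a factor of only $e^C$, whatever the batch size $B$. We show that this principle fails for the regret itself, for every algorithm. For each $B$ and each $C>0$, we construct a centered Gaussian process in which no $B$ observations carry more than $C$ nats, yet every policy with batches of size $B$ has $\Omega(\sqrt B)$ times the Bayesian regret of a sequential policy. The gap survives adaptive batch lengths and large additive allowances. As a consequence, schedules that wait for a fixed amount of information before collecting feedback can lose an unbounded factor.

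## 1. Introduction

An experimenter who runs $B$ experiments at once gives up the chance to let each one guide the next. Desautels, Krause & Burdick (2012) proposed measuring this loss by the conditional mutual information accumulated within a batch. If that quantity is at most $C$, their GP-BUCB algorithm attains $e^C$ times the regret bound of sequential GP-UCB (Srinivas et al., 2010). An initial phase of uncertainty sampling makes $C$ a constant, so the factor becomes independent of $B$.

This compares two upper bounds. An experimenter deciding whether to parallelize needs a comparison with the regret that a sequential policy can *actually attain* under the same prior. Such a strengthening is plausible. As $C\to0$, a whole batch barely changes the posterior, so there seems to be nothing to adapt to.

We prove that the strengthening is impossible. However small $C$ is, the factor can be of order $\sqrt B$. Many weak observations, each steering the next, can lead a sequential policy to a useful experiment that a batch policy cannot identify in time. The difficulty is to realize this with a Gaussian prior. All observations are linear, the posterior covariance does not depend on the observed values, and the sequential policy must come close to the true maximum.

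**Related Work** Later work has sharpened the comparison between bounds. Desautels et al. (2014) and Calandriello et al. (2020) end each batch when an information budget is spent. The latter need only about as many batches as the total information gain $\gamma_T$. Vakili et al. (2023) obtain an additive delay penalty, and Takeno & Iwazaki (2026) obtain one for batched Thompson sampling without initialization. Existing lower bounds for batched kernel bandits concern worst-case regret with very few batches, since $O(\log\log T)$ batches already attain that regret up to logarithmic factors (Li & Scarlett, 2022; Ma et al., 2026). Our bound applies with $T/B$ batches, which can be an arbitrarily large multiple of $\gamma_T$.

The closest result is the adaptivity gap of Jiang et al. (2018) for Bayesian active search. It also uses a walk down a tree, but with a non-Gaussian prior and informative individual queries. We know of no earlier gap for Gaussian process bandits in which the information per batch tends to zero.

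Several ingredients come from elsewhere. Walks with weakly informative steps are used to compare information with communication (Braverman & Rao, 2011; Ganor et al., 2014). Our labelled trees are variants of tree codes (Schulman, 1996; Gelles et al., 2011; Braverman & Efremenko, 2014). Our sequential procedure filters candidates in stages, as in distilled sensing (Haupt et al., 2011). Bounding the measurement energy spent on a planted coordinate is standard in adaptive sensing (Arias-Castro et al., 2013).

## 2. Problem Statement and Background

Let $D$ be a finite decision set and let $f\sim\mathcal{GP}(0,k)$, with $k$ known. In round $t$, a policy chooses $x_t\in D$ and receives $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. Its Bayesian regret is
$$R_T(\pi)=\mathbb E\sum_{t=1}^T\Big[\max_D f-f(x_t)\Big].$$
Policies may be randomized and are computationally unrestricted.

**Batch Policies** A *$B$-batch policy* divides the $T$ rounds into at most $\lceil T/B\rceil$ consecutive batches. It chooses the length and contents of each batch using feedback from earlier batches only. This includes fixed batches of size $B$ and feedback delayed by $B$ rounds. Repeating each decision of a sequential policy $B$ times shows that batching costs at most a factor $B$.

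**Information Gain** Let $\gamma_t$ be the largest mutual information between $f$ and observations at $t$ decisions, with repetitions allowed. Then
$$\gamma_t=\max_{x_1,\dots,x_t}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{ij}\big)\le \tfrac t2\max_x k(x,x).\tag{1}$$
Conditioning on earlier observations can only reduce this information. Thus, if $k(x,x)\le C/B$ everywhere, condition (10) of Desautels et al. (2012) holds from the first round, with no initialization.

## 3. The Construction

We first build a small search problem, called a *plate*, that needs many rounds of feedback. We then chain plates so that the solution of one determines which comes next. Both steps use a tree whose exponentially many nodes share linearly many labels.

**Folded Trees** Sharing labels could let one query serve many nodes. The following lemma says that, up to a small error, each queried label serves a single node, which is determined when the label is first used.

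**Lemma 1.** *For integers $b\ge2$, $F\ge1$ and $\eta\in(0,1)$, there is an integer $m=m(b,F,\eta)$ with the following property. For every $n$, the internal nodes of the complete $b$-ary tree of depth $n$ can be labelled from $[mn]$ so that:*

1. *The labels along each root-to-leaf path are distinct.*
2. *An online rule reads any sequence of at most $Fn$ distinct labels. On arrival, each label is permanently assigned at most one node carrying it, called its* owner. *At the end, every root-to-leaf path has at most $\eta n$* strays: *nodes whose label was read but which are not its owner.*

**Plates** Fix $\eta_0\in(0,1)$ with $\eta_0\log(2eB/\eta_0)\le1/(1000B)$. Take the binary tree of depth $n$ from Lemma 1, with $d=m(2,B,\eta_0)\,n$ labels. For a leaf $\ell$, define $v_\ell\in\{0,\pm1\}^d$ to be $+1$ at the labels where its path turns right, $-1$ where it turns left, and $0$ elsewhere.

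A plate is a $b\times N$ array $Z$ of independent standard Gaussians, where $N=\lceil e^{\lambda^3}\rceil n$ and $\lambda$ is a large constant. Write $Y_h=\sum_iZ_{ih}$ for the column sums. Define $u$ by $\Pr(Z_{11}>u)=1/N$, so that $u^2\sim2\log N$.

The *score* of cell $(i,h)$ is $u(Z_{ih}-u)$, and a cell with positive score is a *spike*. We also allow a *blank*, with score $0$. Let $W_i$ be the larger of $0$ and the best score in row $i$. Gaussian tail estimates give, for $x\ge0$,
$$\Pr(W_i>x)\le e^{-x},\qquad \lim_{N\to\infty}\Pr(W_i\le x)=\exp(-e^{-x}).\tag{2}$$

Fix sign matrices $a\in\{\pm1\}^{d\times N}$ and $c\in\{\pm1\}^{n\times N}$, to be supplied by Lemma 3. Write $a_h$ for column $h$ of $a$, and put
$$H_\ell=\{h:\langle v_\ell,a_h\rangle\ge\lambda\sqrt n/2\}.$$
A plate offers three kinds of query, each answered with unit noise.

| Query | Index | Value |
|---|---|---|
| Probe | $j\in[d]$ | $\dfrac{\lambda}{u\sqrt n}\sum_h a_{jh}Y_h$ |
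| Screen | leaf $\ell$ and $j\in[n]$ | $\dfrac{\lambda^2}{u\sqrt n}\sum_{h\in H_\ell}c_{jh}Y_h$ |
| Assay | cell $(i,h)$ | $Z_{ih}/\sqrt u$ |

There are too many cells to assay them all. Screens narrow the search, but only if $H_\ell$ contains the column of a spike. Algorithm 1 uses probes to find such a leaf.

> **Algorithm 1: Sequential search of one plate**
>
> 1. Start at the root. Probe the current label, and turn right if the answer is positive and left otherwise. Continue to a leaf $\ell$.
> 2. Query the screens $(\ell,1),\dots,(\ell,n)$, obtaining $y_1,\dots,y_n$. Keep the columns $h\in H_\ell$ with $n^{-1/2}\sum_jc_{jh}y_j\ge\lambda^2/2$.
> 3. Assay each cell of the kept columns once. For each cell whose answer is at least $\sqrt u/2$, estimate its score from the mean of $\lceil u^7\rceil$ further assays. If this step would exceed $n$ assays in total, return a blank.
> 4. Return the cell with the highest estimated score, or a blank if no estimate is positive.

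**Chaining Plates** Given $B$ and $C$, choose $b$ so large that, with $r=\log b$,
$$r\ge400,\qquad b\ge(4eB)^2,\qquad \frac{r+\log r}{r-1}\le1+\frac1{\sqrt B}.\tag{3}$$
Set
$$m=m(b,2B,1/50),\qquad M=\lceil\log(mb)\rceil,\qquad \delta=\min\Big\{\frac C{2B},\frac1{mM}\Big\}.$$
We then choose $\lambda$, $n$ and $L$ sufficiently large, in that order, with $L$ a multiple of $100$.

Take the $b$-ary tree of depth $L$ from Lemma 1, and attach an independent plate to each of its $mL$ labels. A *route* is a root-to-leaf path together with a choice at each internal node. If the path leaves that node by edge $i$, the choice is a blank or a cell in row $i$ of the node's plate. Let $S(x)$ be the total score of route $x$.

Let $D_0$ consist of all routes and all plate queries. Put $\kappa=L^{-3/4}$ and $\bar\mu=\kappa u^2L$, and define
$$g(x)=\bar\mu+\begin{cases}\kappa S(x)&\text{if $x$ is a route},\\ \text{the value of }x&\text{if $x$ is a plate query}.\end{cases}$$
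This is a Gaussian process whose mean $\mu$ takes values in $[0,\bar\mu]$. Each route has variance at most $u^2L^{-1/2}$. Nevertheless, good routes exceed $\bar\mu$ by about
$$\Delta=\kappa rL=rL^{1/4},$$
which dominates the fluctuations of the plate queries.

**Removing the Mean** We replace the mean by a centered term that is quick to learn. Let $p=\lceil L^{2/3}\rceil$, and let $\xi\sim\mathcal N(0,I_p)$ be independent of the plates. For $w\in\{\pm1\}^p$, put $G(w)=\sqrt{\pi/2}\,\langle w,\xi\rangle/p$. Our final process lives on $D=(D_0\times\{\pm1\}^p)\cup[p]$ and is given by
$$f(x,w)=g(x)+\mu(x)\big(G(w)-1\big),\qquad f(j)=\sqrt\delta\,\xi_j.\tag{4}$$
It is centered and Gaussian.

## 4. Regret Bounds

The analysis follows the layers of the construction. All proofs are in the Appendix.

**Walking in Batches** Call a procedure *short* if it uses at most $n/(50\sqrt B)$ batches of at most $B$ queries each. It may use randomness independent of the plate.

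Suppose that probes return pure noise, and let $\zeta_j$ be the sum of the answers to label $j$. The sequential walk gains a constant in $\langle v_\ell,\zeta\rangle$ per query and reaches about $\sqrt{2/\pi}\,n$. A batch gains only $O(\sqrt B)$. This is the source of the gap.

**Lemma 2.** *If probes return independent standard Gaussians, then, uniformly over short procedures,*
$$\Pr\Big(\max_\ell\langle v_\ell,\zeta\rangle>n/4\Big)\to0\qquad(n\to\infty).$$

**One Plate** Summarize a plate by $V=(\min\{\lceil W_i\rceil,M\})_{i\le b}$. For a list $\mathcal T$ of queries and answers on that plate, define
$$\operatorname{leak}(\mathcal T)=\max_\omega\log\frac{\Pr(V=\omega\mid\mathcal T)}{\Pr(V=\omega)}\ \ge 0.$$

**Lemma 3.** *For sufficiently large $\lambda$, and then all sufficiently large $n$, the matrices $a,c$ can be chosen so that:*

1. *Every plate query has variance at most $\delta$.*
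2. *Algorithm 1 uses at most $3n$ queries and returns an expected score of at least $r$.*
3. *The transcript $\mathcal T$ of every short procedure satisfies $\mathbb E\operatorname{leak}(\mathcal T)\le\delta$.*

**Many Plates** A batch policy could work on several plates at once. Because $b$ is much larger than $B$, it rarely guesses correctly which later plates it will need. Put
$$\tau=\Big\lfloor\frac{n}{100\sqrt B}\Big\rfloor,\qquad T=\frac{B\tau L}{100}\ \ge\ \frac{\sqrt B\,nL}{2\cdot10^4}.\tag{5}$$

**Lemma 4.** *For sufficiently large $L$, every route $\hat x$ selected from the observations of a $B$-batch policy run on $g$ for $T$ rounds satisfies $\mathbb E S(\hat x)\le\frac23rL$.*

In comparison, $L$ successive runs of Algorithm 1 reach expected score at least $rL$, which is nearly optimal. They take only $O(T/\sqrt B)$ rounds. This gives the main result.

**Theorem 1.** *For every integer $B\ge1$ and all $C,K>0$, there are a finite set $D$, a centered Gaussian process $f$ on $D$ with $k(x,x)\le C/B$, a horizon $T\ge2B$, and a sequential policy $\pi_0$ such that $\gamma_B\le C$ and every $B$-batch policy $\pi$ satisfies*
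$$R_T(\pi)\ \ge\ 10^{-6}\sqrt B\;R_T(\pi_0)+K\log|D|\cdot\mathbb E\|f\|_\infty .$$

Theorem 2 of Desautels et al. (2012) has the form $R_T\le C'R_T^{\rm seq}+2\|f\|_\infty T^{\rm init}$, where $R_T^{\rm seq}$ is the GP-UCB bound. Our theorem shows that small information per batch cannot give such an inequality with the optimal sequential regret in place of $R^{\rm seq}_T$, unless $C'=\Omega(\sqrt B)$. This remains true if $T^{\rm init}$ may be any function of $B$ and $C$, multiplied by $\log|D|$.

**Adaptive Schedules** Suppose that a policy ends each batch, except the last, only after its conditional mutual information reaches a threshold $C_0$. By the chain rule, it uses at most $\gamma_T/C_0+1$ batches. No fixed threshold makes such policies competitive.

**Corollary 1.** *For every $K\ge1$, there are a centered Gaussian process with $k(x,x)\le1$ and a horizon $T$ such that every policy using at most $K\gamma_T+1$ batches has more than $K$ times the optimal sequential regret.*

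## 5. Conclusions

Mutual information within a batch controls how much confidence intervals shrink, and hence controls regret bounds built from them. It does not control the value of acting sequentially. Even as this information tends to zero, the best batch policy can be worse than the best sequential policy by a factor of order $\sqrt B$.

The example depends on $B$, is very large, and has a large supremum despite its small pointwise variances. It does not settle the same comparison for a fixed Matérn or RBF kernel, and we do not prove that the exponent $1/2$ is optimal. It shows that any batch-independent comparison with optimal regret must use more about the prior than its information gain per batch.

## References

Arias-Castro, E., Candès, E., and Davenport, M. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

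Braverman, M. and Efremenko, K. List and unique coding for interactive communication in the presence of adversarial noise. In *FOCS*, 2014.

Braverman, M. and Rao, A. Information equals amortized communication. In *FOCS*, 2011.

Calandriello, D., Carratino, L., Lazaric, A., Valko, M., and Rosasco, L. Near-linear time Gaussian process optimization with adaptive batching and resparsification. In *ICML*, 2020.

Desautels, T., Krause, A., and Burdick, J. Parallelizing exploration–exploitation tradeoffs with Gaussian process bandit optimization. In *ICML*, 2012. Extended version in *JMLR*, 2014.

Ganor, A., Kol, G., and Raz, R. Exponential separation of information and communication. In *FOCS*, 2014.

Gelles, R., Moitra, A., and Sahai, A. Efficient and explicit coding for interactive communication. In *FOCS*, 2011.

Haupt, J., Castro, R., and Nowak, R. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*, 2011.

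Jiang, S., Malkomes, G., Abbott, M., Moseley, B., and Garnett, R. Efficient nonmyopic batch active search. In *NeurIPS*, 2018.

Li, Z. and Scarlett, J. Gaussian process bandit optimization with few batches. In *AISTATS*, 2022.

Ma, C., Chen, K., and Scarlett, J. Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.

Schulman, L. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

Takeno, S. and Iwazaki, S. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

Vakili, S., Ahmed, D., Bernacchia, A., and Pike-Burke, C. Delayed feedback in kernel bandits. In *ICML*, 2023.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

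## Appendix

### A. Proof of Lemma 1

Put $\rho=\eta/2$ and $\Gamma=2F/\rho$. Call a set $U$ of internal nodes *closed* if it contains all ancestors of its members. For a set $A$ of labels, let $\operatorname{hit}_A(U)$ count the nodes of $U$ with labels in $A$.

**The labelling.** Label the nodes in breadth-first order, each uniformly among the labels not used by its ancestors. For $m\ge2$, given all earlier labels, a new label falls in any given set of size $s$ with probability at most $2s/(mn)$. We claim that for large $m$ the following hold with positive probability:

(i) Every closed $U$ with $|U|\le\Gamma n$ carries at least $|U|-\rho n$ distinct labels.

(ii) Every closed $U$ with $|U|>\Gamma n$ has $\operatorname{hit}_A(U)<\rho|U|$ whenever $|A|\le Fn$.

There are at most $2^{bs}$ closed sets of size $s$, each with $2^s$ subsets. A union bound over $U$ and the nodes that repeat an earlier label of $U$ shows that (i) fails with probability at most
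$$2^{(b+1)\Gamma n+1}(2\Gamma/m)^{\rho n}.$$
For (ii), it suffices to consider $|A|=Fn$. When $s>\Gamma n$, there are at most $(em)^{Fn}\le(em)^{\rho s/2}$ such sets. So (ii) fails with probability at most
$$\sum_{s>\Gamma n}\Big[2^{b+1}(em)^{\rho/2}(2F/m)^\rho\Big]^s.$$
For large $m$, both bounds are below $1/2$ for every $n$.

**The rule.** Let $A_s$ consist of the first $s$ labels read, and put $U_0=\emptyset$. When label $s$ arrives, choose $U_s$ to maximize $\operatorname{hit}_{A_s}(U)-\rho|U|$ over closed sets $U\supseteq U_{s-1}$. If some node of $U_s$ carries the new label, make one such node its owner.

The maximum is nondecreasing in $s$, so it is nonnegative. By (ii), the final set $U_q$ has at most $\Gamma n$ nodes.

Fix a path, and consider a stray on it carrying the $s$th label read. If the stray lies in $U_s$, its label occurs at least twice in $U_q$. By (i), the path has at most $\rho n$ strays of this kind.

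For the others, let $U_{q+1}$ contain all internal nodes, and let $P_t$ be the part of the path in $U_{t+1}\setminus U_t$, for $0\le t\le q$. A stray outside $U_s$ lies in some $P_t$ with $t\ge s$, so its label belongs to $A_t$. The set $U_t\cup P_t$ is closed. Optimality of $U_t$ therefore gives $\operatorname{hit}_{A_t}(P_t)\le\rho|P_t|$. Summing over $t$ bounds these strays by $\rho n$ as well. ∎

### B. Proof of Lemma 2

Give each label to the rule of Lemma 1 when it is first probed. At most $Bn$ probes are made, and the owners of a batch's labels are determined before its answers arrive. Split $\langle v_\ell,\zeta\rangle$ into contributions from owners and from strays.

**Owners.** Order the leaves from left to right. If a probe's label has an owner, its answer enters the owner contribution with coefficient $-1$ on one interval of leaves, $+1$ on the next interval, and $0$ elsewhere. This coefficient has the form
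$$-\mathbf 1\{\ell\ge\ell_1\}+2\cdot\mathbf 1\{\ell\ge\ell_2\}-\mathbf 1\{\ell\ge\ell_3\}.$$
A batch's contribution is thus a combination, with weights $-1,2,-1$, of three partial-sum processes. Each sums at most $B$ independent Gaussians in a predetermined order.

By Doob's inequality, the largest absolute contribution over $\ell$ has conditional $L^2$ norm at most $8\sqrt B$. The conditional means of these maxima sum to at most $0.16n$. Their centered sum has variance at most $64Bn$. Hence owners contribute at most $0.2n$ to every leaf, with probability $1-o(1)$.

**Strays.** Number the probed labels by first appearance. Fix at most $\eta_0n$ of the numbers $1,\dots,Bn$, and a sign for each. There are at most $(2eB/\eta_0)^{\eta_0n}\le e^{n/(1000B)}$ choices.

For each choice, the corresponding signed sum of the $\zeta_j$ is a sum of at most $Bn$ standard Gaussians with predictable coefficients in $\{0,\pm1\}$. It exceeds $n/20$ with probability at most $e^{-n/(800B)}$. By a union bound, strays contribute at most $n/20$ to every leaf, with probability $1-o(1)$. ∎

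### C. Proof of Lemma 3

Here $B,b,M$ are fixed, and $o(1)$ refers to $n\to\infty$ with $\lambda$ fixed. Call a nonnegative quantity *negligible* if its limit superior as $n\to\infty$ tends to zero as $\lambda\to\infty$. All estimates are uniform over short procedures.

For $\lambda\ge1$, query variances are at most $\max\{\lambda^4bN/(u^2n),\,1/u\}=o(1)$. This proves part 1.

**Step 1: Algorithm 1 with random matrices.** Let $a$ and $c$ have independent uniform signs. Let $h^*$ be the column of the largest cell. That cell's value divided by $u$ tends to $1$ in probability, and the other entries of its column are bounded in probability. Thus $Y_{h^*}/u\to1$ in probability. Also, $\|Y\|^2/(u^2n)\to0$ in probability.

Condition on $Z$. The walk uses distinct labels, so it reads a fresh row of $a$ at each step. Hence $\langle v_\ell,a_{h^*}\rangle$ is a sum of $n$ independent signs, each distributed as
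$$\operatorname{sign}\Big(\frac{\lambda Y_{h^*}}{u\sqrt n}+\nu+\varepsilon\Big).$$
Here $\varepsilon$ is standard Gaussian, and $\nu$ is independent of it and symmetric, with variance at most $\lambda^2\|Y\|^2/(u^2n)$. The mean of this sign is $(\sqrt{2/\pi}+o_P(1))\lambda/\sqrt n$. Since $\sqrt{2/\pi}>3/4$, Hoeffding's inequality gives
$$\Pr(h^*\notin H_\ell)\le e^{-\lambda^2/32}+o(1).$$

For $h\in H_\ell$, the statistic in line 2 is the sum of $\lambda^2Y_h/u$, a standard Gaussian, and interference from the other columns. Over the choice of $c$, the interference has mean zero and variance at most $\lambda^4\|Y\|^2/(u^2n)$. So the probability that line 2 discards $h^*$ is at most $e^{-\lambda^4/8}+o(1)$. The same bound holds for the probability that it keeps any fixed column.

The expected number of first assays is therefore at most $bN(e^{-\lambda^4/8}+o(1))$, a negligible fraction of $n$.

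Draw the assay noise for all cells in advance. A fixed cell's first answer has law $\mathcal N(0,1+1/u)$, so it reaches $\sqrt u/2$ with probability at most $e^{-u/16}$. The expected number of further assays is at most $bNe^{-u/16}\lceil u^7\rceil=o(n)$. The largest cell passes this test with probability $1-o(1)$.

Say that the algorithm *fails* if it exceeds its budget or does not estimate the largest cell's score. By the above and Markov's inequality, failure has negligible probability.

**Step 2: Fixing the matrices.** We use two standard facts.

- For a class of sets of VC dimension $v$, the expected maximum difference between true probabilities and the empirical frequencies of $N$ independent samples is $O(\sqrt{v/N})$ (Vershynin, 2018, Theorem 8.3.23).
- Intersections of two halfspaces in $\mathbb R^d$ have VC dimension $O(d)$ (Blumer et al., 1989, Lemma 3.2.3).

Both implied constants are absolute. Applying Markov's inequality twice, we can fix $a,c$ so that the failure probability is negligible and, for every intersection $A$ of two halfspaces,
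$$\Big|\frac{\#\{h:a_h\in A\}}N-\Pr(\sigma\in A)\Big|\le O\big(\sqrt{d/N}\big)=O_B\big(e^{-\lambda^3/2}\big).\tag{6}$$
Here $\sigma$ is uniform on $\{\pm1\}^d$.

Each score estimate has Gaussian error with standard deviation at most $u^{-2}$. The largest absolute error $\mathcal E$ over all $bN$ cells has expectation $O(1/u)$. The returned score is always at least $-2\mathcal E$, and it is at least $\max_iW_i-2\mathcal E$ unless the algorithm fails.

By (2), $\max_iW_i$ has a bounded second moment. It converges in law to the positive part of $r$ plus a standard Gumbel variable, whose mean exceeds $r+1/2$. Cauchy–Schwarz shows that the loss from failure is negligible. This proves part 2.

**Step 3: A short procedure rarely assays a column containing a spike.** Fix a row $i$, choose $h$ uniformly, and condition on $Z_{ih}>u$. Equivalently, take an unconditioned array $Z^0$ and overwrite this cell with an independent Gaussian conditioned to exceed $u$. This adds an amount $\theta$ to $Y_h^0$, where $\mathbb E(\theta-u)^2=O(1)$.

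Consider three experiments. Each answers assays from $Z^0$. For probes and screens, they shift $Y_h^0$ as follows.

| | Probes | Screens |
|---|---|---|
| $P_0$ | $0$ | $0$ |
| $P_1$ | $u$ | $0$ |
| $P_2$ | $\theta$ | $\theta$ |

Until column $h$ is first selected for an assay, $P_2$ agrees with the conditioned experiment. We show that this selection has negligible probability.

Under $P_0$, the run is independent of $h$, and the probe answers minus their values under $Z^0$ are independent standard Gaussians. Let $\zeta_j$ sum these residuals at label $j$. Let $q\le Bn$ be the number of probes, and put $\alpha=\lambda/\sqrt n$. The likelihood ratio of $P_1$ to $P_0$ is $\Lambda(a_h)$, where
$$\Lambda(\sigma)=\exp\big(\alpha\langle\zeta,\sigma\rangle-\alpha^2q/2\big).$$
For every fixed sign vector, $\mathbb E_0\Lambda=1$ and $\mathbb E_0\Lambda^2\le e^{B\lambda^2}$. Hence $\bar\Lambda=\min\{\Lambda,e^{2B\lambda^2}\}$ satisfies $\mathbb E_0(\Lambda-\bar\Lambda)\le e^{-B\lambda^2}$. In particular,
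$$P_1(h\text{ is assayed})\le e^{2B\lambda^2}Bn/N+e^{-B\lambda^2},\tag{7}$$
which is negligible.

Next we bound the exposure of $h$ to screens. By Lemma 2 and $\mathbb E_0\|\zeta\|^2\le Bn$, with $P_0$-probability $1-o(1)$ we have
$$\max_\ell\langle v_\ell,\zeta\rangle\le n/4,\qquad\|\zeta\|^2\le n^{5/4}.$$
Tilting the uniform law of $\sigma$ by $\Lambda$ gives independent coordinates with means $\tanh(\alpha\zeta_j)$. Since $|\tanh x-x|\le x^2$, on the displayed event the tilted mean of $\langle v_\ell,\sigma\rangle$ is at most $\lambda\sqrt n/4+\lambda^2n^{1/4}$. Hoeffding's inequality then gives, for every $\ell$,
$$\mathbb E_\sigma\big[\Lambda(\sigma)\mathbf 1\{\langle v_\ell,\sigma\rangle\ge\lambda\sqrt n/2\}\big]\le\big(e^{-\lambda^2/32}+o(1)\big)\,\mathbb E_\sigma\Lambda(\sigma).$$

The superlevel sets of $\bar\Lambda(\sigma)\mathbf 1\{\langle v_\ell,\sigma\rangle\ge\lambda\sqrt n/2\}$ are intersections of two halfspaces. By (6), its average over the columns $a_h$ differs from its average over the cube by at most $O_B(e^{2B\lambda^2-\lambda^3/2})$. This holds for all $\zeta$ and $\ell$ simultaneously. Taking $P_0$-expectations and restoring the truncated part, we get for every $t$
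$$P_1(\text{query $t$ is a screen with }h\in H_\ell)\le e^{-\lambda^2/32}+e^{-B\lambda^2}+O_B\big(e^{2B\lambda^2-\lambda^3/2}\big)+o(1).$$

Denote the right side by $\epsilon$. The chain rule for relative entropy, with $\theta^2\le2u^2+2(\theta-u)^2$, gives
$$\mathrm{KL}(P_1\|P_2)\le B\lambda^4\epsilon+O(B\lambda^4/u^2),$$
which is negligible. By Pinsker's inequality and (7), $P_2(h\text{ is assayed})$ is negligible.

Return to the unconditioned plate, and let $J$ be the set of assayed columns. Each cell is a spike with probability $1/N$. Summing over cells shows that
$$\chi:=\mathbb E\,\#\{h\in J:\text{column $h$ contains a spike}\}\le b\,P_2(h\text{ is assayed})$$
is negligible.

**Step 4: The column sums reveal almost nothing about $V$.** Let $Z'$ be a copy of $Z$ that, given $Y$, is independent of $Z$ and of the run. Let $\psi(Y_h)$ be the conditional probability that column $h$ contains a spike. The variables $Z_{ih}$ and $Z'_{i'h}$ have covariance $1/b$, so their sum has variance at most $3$. Therefore
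$$\mathbb E\psi(Y_h)^2\le\sum_{i,i'}\Pr(Z_{ih}+Z'_{i'h}>2u)\le b^2e^{-2u^2/3}=o(1/N).\tag{8}$$

Fix $\omega\in\{0,\dots,M\}^b$. The coordinatewise inequality $V\le\omega$ imposes the same condition on every column, and only a spike can violate it. Thus
$$\Pr(V\le\omega\mid Y)=\prod_h\big(1-\psi_\omega(Y_h)\big)$$
for a function with $0\le\psi_\omega\le\psi$. This product is within $\sum_h\psi(Y_h)^2$ of $\exp(-\sum_h\psi_\omega(Y_h))$. By (8), this error tends to zero in mean, and the exponent has variance $o(1)$. So the conditional probability differs from its expectation by $o(1)$ in mean.

There are finitely many $\omega$. Hence the conditional law of $V$ given $Y$ has expected total variation distance $o(1)$ from its prior.

**Step 5: The transcript reveals almost nothing about $V$.** Let $Z''$ agree with $Z$ on the columns in $J$ and with $Z'$ elsewhere. The likelihood of $\mathcal T$ depends only on $Y$ and the columns in $J$, and columns are independent given $Y$. So $(Z'',\mathcal T)$ has the same law as $(Z,\mathcal T)$.

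Given $Y$, the event $h\in J$ is independent of column $h$ in both $Z$ and $Z'$, because it is decided before that column is assayed. Thus the expected number of columns in $J$ containing a spike of $Z'$ is also $\chi$. It follows that $\Pr(V(Z'')\ne V(Z'))\le2\chi$.

By Step 4, the joint law of $(V,\mathcal T)$ is therefore within $2\chi+o(1)$ in total variation of the product of its marginals. By (2), for large $n$ every value of $V$ has probability at least some $p_0(b,M)>0$. Using $\log x\le x-1$, we obtain
$$\mathbb E\operatorname{leak}(\mathcal T)\le(2\chi+o(1))/p_0.$$
This is negligible, which proves part 3. ∎

### D. Proof of Lemma 4

Asymptotic notation now refers to $L\to\infty$, with the plate parameters fixed. All estimates are uniform over policies. We may assume that the policy is deterministic. After splitting long batches, it uses at most $2T/B=\tau L/50$ batches, each of size at most $B$.

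A batch *visits* a plate if it contains one of that plate's queries. A plate is *started* when its $\tau$th visit is chosen, and *opened* after its $2\tau$th visit is answered. Let $\mathcal T_j$ record the first $2\tau$ visits to plate $j$, or all visits if there are fewer.

At the end, start every plate on $\hat x$ that has not been started. Then open all unopened plates. At most $T/\tau+L\le2BL$ plates are started. Give their labels, as they are started, to the rule of Lemma 1.

**Step 1: An ideal experiment.** Let $P$ be the true law of the arrays and the transcript. Define a second law $Q$ by running the same policy as follows.

- Before plate $j$ is opened, draw each of its answers from the single-plate predictive distribution given its previous answers.
- When it is opened, draw $V_j$ afresh from its prior. Then draw its array from the single-plate conditional law given $(V_j,\mathcal T_j)$. Use this array for its later queries.
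- Draw the answer to a route from its conditional law under $P$, given all previous answers.

Multiplying densities gives
$$\frac{dP}{dQ}=\prod_j\frac{\Pr(V_j\mid\mathcal T_j)}{\Pr(V_j)}\prod_{t:\,x_t\text{ a route}}\frac{P(y_t\mid\text{arrays},y_{<t})}{P(y_t\mid y_{<t})},$$
where the first product uses single-plate probabilities.

The expected logarithm of each route factor is a conditional mutual information. It is at most half the route's prior variance. So these factors contribute at most $Tu^2L^{-1/2}=o(L)$ to $\mathrm{KL}(P\|Q)$.

For plate $j$, let $P^{(j)}$ be the true experiment, except that route payoffs are computed with array $j$ replaced by zeros. A route uses this plate at most once, so
$$\mathrm{KL}(P\|P^{(j)})\le\tfrac12T\kappa^2u^2\,\mathbb E\max_{i,h}Z_{ih}^2=o(1).$$
Under $P^{(j)}$, the other plates and their noise act as randomness independent of plate $j$. Thus $\mathcal T_j$ is the transcript of a short procedure, and its expected leak is at most $\delta$. The leak is bounded by $\log(1/p_0)$, so Pinsker's inequality gives $\mathbb E_P\operatorname{leak}(\mathcal T_j)\le\delta+o(1)$. Summing over the $mL$ plates,
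$$\mathrm{KL}(P\|Q)\le m\delta L+o(L).\tag{9}$$

**Step 2: Routes in the ideal experiment.** Suppose that plate $j$ has an owner. Call edge $i$ out of that owner *anticipated* if, when the plate is opened, some owner already lies below that edge.

There are at most $2BL$ anticipated edges. To see this, map each one to an owner of least depth below it, using the final set of owners. The edge is recovered as the one leading from that owner's nearest owner ancestor, so the map is injective.

Now consider the owners on $\hat x$ whose outgoing edge on $\hat x$ is not anticipated. Each was opened before the next such owner was started. For all but the last, this opening occurred during the run, at least $\tau$ batches after its start. These time intervals are disjoint, so there are at most $L/50+1$ such owners.

The path also has at most $L/50$ strays. Every node on it is an owner or a stray, so all but $L/25+1$ edges of $\hat x$ are anticipated.

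For each started plate $j$, put $\theta_{ji}=r/2$ if edge $i$ out of its owner is anticipated, and $\theta_{ji}=2r$ otherwise. Define
$$X=\sum_{j\text{ started}}\ \sum_{i=1}^b(V_{ji}-\theta_{ji})_+ .$$
Let $V(\hat x)$ sum $V_{ji}$ over the plates and rows used by $\hat x$. These plates are distinct, so
$$V(\hat x)\le\tfrac r2L+2r\Big(\frac L{25}+1\Big)+X.\tag{10}$$

Under $Q$, the thresholds of a plate are fixed before its independent coordinates $V_{ji}$ are drawn. By (2), $\Pr(V_{ji}>x)\le e^{1-x}$. Conditionally on the past, this gives
$$\mathbb E\exp\big((V_{ji}-\theta_{ji})_+/2\big)\le1+e^{1-\theta_{ji}}.$$
By (3), we always have
$$\sum_{j\text{ started}}\sum_ie^{1-\theta_{ji}}\le2eBL\,(b^{-1/2}+b^{-1})\le L.$$
The running product of $\exp\big((V_{ji}-\theta_{ji})_+/2-e^{1-\theta_{ji}}\big)$, taken in order of opening, is a supermartingale. Hence $\mathbb E_Qe^{X/2}\le e^L$ and $Q(X>4L)\le e^{-L}$. For $r\ge400$ and $L\ge200$, inequality (10) yields
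$$Q\big(V(\hat x)>0.6\,rL\big)\le e^{-L}.$$

**Step 3: The true experiment.** For every event $A$, data processing gives
$$P(A)\log(1/Q(A))\le\mathrm{KL}(P\|Q)+\log2.$$
By (9) and $m\delta\le1/M$, we obtain $P(V(\hat x)>0.6\,rL)\le1/M+o(1)$. Since $V(\hat x)\le ML$,
$$\mathbb EV(\hat x)\le0.6\,rL+L+o(L).$$
Finally, $S(\hat x)\le V(\hat x)+\sum_{j,i}(W_{ji}-M)_+$. By (2), the last sum has expectation at most $mLbe^{-M}\le L$. Thus $\mathbb ES(\hat x)\le0.6\,rL+2L+o(L)\le\frac23rL$. ∎

### E. Proofs of Theorem 1 and Corollary 1

Use the process (4) and the horizon (5). Unless stated otherwise, asymptotic notation refers to $L\to\infty$. In particular, $\bar\mu=O(\Delta)$.

**Variances.** The term $\mu(x)G(w)$ has variance $O(\bar\mu^2/p)=O(L^{-1/6})$. Thus every variance of $f$ is at most $\delta+o(1)\le C/B$. By (1), $\gamma_B\le C$.

**The optimum.** Run Algorithm 1 on the root plate, follow the edge of the returned row, and repeat. After a blank, follow edge $1$. Every plate encountered is fresh, so the resulting route has expected score at least $rL$.

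Conversely, (2) gives $\mathbb Ee^{\beta W_i}\le1/(1-\beta)$ for $0<\beta<1$. Sum exponential moments over the $b^L$ paths, apply Jensen's inequality, and take $\beta=1-1/r$. Together with (3), this gives
$$\Delta\le\kappa\,\mathbb E\max_xS(x)\le\frac{r+\log r}{r-1}\,\Delta\le\Big(1+\frac1{\sqrt B}\Big)\Delta.\tag{11}$$

There are $O(L)$ plate queries and coordinates $\xi_j$. Their largest absolute value has expectation $O(\sqrt{\log L})=o(\Delta)$.

Also, $G^*=\max_wG(w)=\sqrt{\pi/2}\,\|\xi\|_1/p$ has mean $1$, and $\mathbb E|G^*-1|\to0$. Since $0\le\mu\le\bar\mu$, it follows that
$$\mathbb E\max_Df=\bar\mu+\kappa\,\mathbb E\max_xS(x)+o(\Delta).\tag{12}$$

**Batch policies.** A $B$-batch policy for $f$ can be simulated by one for $g$ that draws $\xi$ itself. To answer $(x,w)$, the simulator queries $x$ and adds $\mu(x)(G(w)-1)$. To answer $j\in[p]$, it queries an all-blank route and generates the answer from $\xi$.

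Apply Lemma 4 to the route played in round $t$, using an all-blank route if none is played. Since $G(w)\le G^*$, we get $\mathbb Ef(x_t)\le\bar\mu+\frac23\Delta+o(\Delta)$, uniformly in $t$ and in the policy. By (11) and (12), for large $L$,
$$R_T(\pi)\ge0.3\,T\Delta.\tag{13}$$

**The sequential policy.** First query each $j\in[p]$ exactly $\lceil L^{1/6}\rceil$ times, and let $w_j$ be the sign of the sum of its answers. This takes $O(L^{5/6})$ rounds and costs $o(T\Delta)$ regret.

The expectation of $G(w)$ equals the correlation between $\xi_j$ and that sum, so it tends to $1$. Together with $G(w)\le G^*$, this gives $\mathbb E|G(w)-1|\to0$.

Keep $w$ fixed. Build a route by $L$ runs of Algorithm 1, padding each to $3n$ plate queries, and then play that route. From each answer, subtract the posterior mean of $\bar\mu G(w)$ given the first phase.

The remaining offset $\varepsilon_0$ is independent of the plates, and $\mathbb E\varepsilon_0^2=O(\bar\mu^2/p)=o(1)$. Given $\varepsilon_0$, it changes the law of one run by relative entropy at most $3n\varepsilon_0^2/2$. The largest absolute score on a plate has a finite second moment. By Pinsker's inequality and Cauchy–Schwarz, each run still has expected score at least $r-o(1)$.

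By (11) and (12), each search round costs at most $2\Delta+o(\Delta)$ in expectation. Each later round costs at most $\Delta/\sqrt B+o(\Delta)$. Stopping this policy at time $T$ and using (5), we obtain for large $L$
$$R_T(\pi_0)\le6nL\Delta+\frac{T\Delta}{\sqrt B}+o(T\Delta)\le\frac{2\cdot10^5}{\sqrt B}\,T\Delta.\tag{14}$$

**The additive term.** Counting routes gives $\log|D|\le L\log(b(N+1))+o(L)$. Moreover,
$$\mathbb E\|f\|_\infty\le\kappa u\,mL\;\mathbb E\max_{i,h}|Z_{ih}|+\bar\mu+o(\Delta).$$
For $L$ large given $n$, the product of these quantities is at most $C_1(\log n)^2L^{5/4}$, where $C_1$ depends on neither $n$ nor $L$. By (5), $T\Delta\ge nL^{5/4}/(2\cdot10^4)$. Choosing $n$ large and then $L$ large therefore ensures $T\ge2B$ and
$$K\log|D|\cdot\mathbb E\|f\|_\infty\le0.1\,T\Delta.$$
Combining this with (13) and (14) proves Theorem 1. ∎

For Corollary 1, apply the theorem with $B\ge10^{12}K^2$ and $C=1/K$. By (1),
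$$K\gamma_T+1\le\frac T{2B}+1\le\frac TB,$$
so every policy in the corollary is a $B$-batch policy. ∎
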